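# WHEN IS THE EXPONENTIAL OF A NON-LINEAR OPERATOR ITS FLOW?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Padé exponential neural operators are motivated by a formula for $e^{\mathcal L}$ in which powers of a possibly non-linear operator $\mathcal L$ are read as repeated compositions. We ask when this formula solves the initial value problem $u_t=\mathcal Lu$. For Lipschitz operators, the off-diagonal Padé approximants either all have order one or all have their full classical order. In the second case we call $\mathcal L$ *exact*. Our main result is a sharp threshold, valid in every Banach space. A smooth exact operator that vanishes at the origin, and whose linearization there has negative real spectrum, is **linear unless its Lipschitz constant is at least $3\sqrt3$**. If the operator is only known to be linear up to $O(\|x\|^r)$ at the origin, with $r>1$, the threshold is $r^{r/(r-1)}$. Both constants are attained. In finite dimensions, every smooth exact operator with an exponentially stable origin satisfies a non-linear Cayley–Hamilton identity. Such an operator can be non-linear only if a sum of two or more of its eigenvalues equals their product. We also classify the exact ReLU networks whose affine pieces are invertible.

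## 1 INTRODUCTION

The initial value problem (IVP) $u_t=\mathcal Lu$ with a bounded linear operator is solved by $e^{t\mathcal L}$. The many formulas for this exponential differ in cost and stability, but they have the same limit. Several of them use only sums, compositions and inverses of maps, so they still make sense when $\mathcal L$ is a neural network. Their limits, however, need no longer agree.

**Exponential Operators** The paper *Non-linear operator approximations for initial value problems*, cited below as [NLOA], compares three such formulas: the product $(I+\mathcal L/n)^n$, the Taylor series and the Padé quotient. The product is Euler's method and converges to the flow for every Lipschitz $\mathcal L$. The Taylor series has the second-order term $\frac12\mathcal L(\mathcal Lx)$, whereas the flow has $\frac12D\mathcal L(x)\mathcal Lx$. The series has also been studied recently by Arnau et al. (2026); see Appendix A.

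**Padé Approximation** Equation (6) of [NLOA] states the Padé formula for operators that may be non-linear. We ask which non-linear operators actually satisfy it. Some do. For example, the real-analytic Lipschitz function $f:\mathbb R\to\mathbb R$ defined by
$$f(z+z^3)=-\sqrt3\,z-3\sqrt3\,z^3 \tag{1}$$
has the flow $\sum_j t^jf^{j}/j!$, where $f^j$ is the $j$-th iterate. The underlying reason is that $\sqrt3+\sqrt3+\sqrt3=\sqrt3\cdot\sqrt3\cdot\sqrt3$. We show that this example is extremal in every dimension.

**Our Contributions** (*i*) We show that one off-diagonal approximant of total degree at least two decides whether the whole Padé table has its classical accuracy (Theorem 1). (*ii*) We find the least Lipschitz constant of a non-linear exact operator with negative spectrum, as a function of its regularity (Theorem 2 and Corollary 1). (*iii*) Below this threshold, we prove an error lower bound that is uniform in the resolution and the Padé degree (Corollary 2). (*iv*) For any Lipschitz constant, we characterize the smooth stable exact operators in finite dimensions (Theorem 3). (*v*) We classify the exact ReLU networks with invertible pieces (Theorem 4).

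These results concern the formula that motivates the architecture of [NLOA]. The trained model replaces the inverse by a learned layer, and its $\mathcal L$ need not generate the observed dynamics. We make no claim about its empirical accuracy.

## 2 EXACT OPERATORS FOR THE INITIAL VALUE PROBLEM

Section 2.1 defines exactness and relates it to the Padé table. Section 2.2 gives the threshold, and Section 2.3 describes the exact operators beyond it.

### 2.1 INITIAL VALUE PROBLEM

**Notation** Throughout, $\mathcal B$ is a real Banach space and $\mathcal L:\mathcal B\to\mathcal B$ is $L$-Lipschitz, with $L>0$. The solution of $u'=\mathcal Lu$, $u(0)=x$, is $u(t)=\Phi_tx$ for $t\in\mathbb R$. We write $\mathcal L^j$ for the $j$-fold composition, and $P(\mathcal L)=\sum c_j\mathcal L^j$ when $P(z)=\sum c_jz^j$. Spectra are taken after complexification.

For $n=p+q$, the Padé coefficients are
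$$a_j=\frac{(n-j)!\,p!}{n!\,j!\,(p-j)!}\quad(0\le j\le p),\qquad b_j=\frac{(-1)^j(n-j)!\,q!}{n!\,j!\,(q-j)!}\quad(0\le j\le q),$$
and are zero for larger $j$. Put
$$E_t=\sum_{j\ge0}\frac{t^j}{j!}\mathcal L^j,\qquad A^t_{pq}=\sum_j a_jt^j\mathcal L^j,\qquad B^t_{pq}=\sum_j b_jt^j\mathcal L^j,\qquad R^t_{pq}=(B^t_{pq})^{-1}\circ A^t_{pq}.$$
At $t=1$, the last expression is eq. (6) of [NLOA].

Since $|a_j|,|b_j|\le1/j!$, the map $B^t_{pq}-I$ is a contraction when $0\le tL<\ln2$. In this range $R^t_{pq}$ is well defined, and
$$(2-e^{tL})\,\|R^t_{pq}x-\Phi_tx\|\le\|B^t_{pq}\Phi_tx-A^t_{pq}x\|\le e^{tL}\,\|R^t_{pq}x-\Phi_tx\|. \tag{2}$$

**Exact Operators** We call $\mathcal L$ *exact* if $E_t=\Phi_t$ for all real $t$.

**Theorem 1.** *The following are equivalent.*

(a) *$\mathcal L$ is exact.*

(b) *$\mathcal L\circ\Phi_t=\Phi_t\circ\mathcal L$ for all $t$. That is, the time derivative of every solution is a solution.*

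(c) *For one pair $p\ne q$ with $p+q\ge2$, and every $x$, we have $R^t_{pq}x-\Phi_tx=o(t^2)$ as $t\downarrow0$.*

(d) *Along one sequence with $p+q\to\infty$ and $q/(p+q)\to\beta\neq\frac12$, we have $R^t_{pq}x\to\Phi_tx$ for all $x$ and $0\le tL<\ln2$.*

(e) *For all $p,q,x$ and $0\le tL<\ln 2$, with $n=p+q$,*
$$\|R^t_{pq}x-\Phi_tx\|\le\frac{p!\,q!}{n!\,(n+1)!}\,\frac{e^{tL}}{2-e^{tL}}\,L^nt^{n+1}\|\mathcal Lx\|.$$

The proof is in Appendix B. For differentiable operators, (b) is the equation
$$D\mathcal L(x)\,\mathcal Lx=\mathcal L(\mathcal Lx). \tag{3}$$

### 2.2 A SHARP THRESHOLD

**Theorem 2.** *Let $r>1$ and $0<c\le1$. Suppose that $\mathcal L$ is exact and that*
$$\mathcal Lx=Jx+O(\|x\|^r)\quad\text{as }x\to0,$$
*where $J$ is a bounded linear operator with spectrum in $\{\lambda\ne0:\operatorname{Re}\lambda\le-c|\lambda|\}$. If*
$$L<(cr)^{r/(r-1)},$$
*then $\mathcal L=J$ on all of $\mathcal B$.*

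*For negative real spectrum, that is $c=1$, the constant is sharp. For every $r>1$, every non-zero Banach space carries a non-linear exact operator of this form with $L=r^{r/(r-1)}$.*

The threshold $r^{r/(r-1)}$ increases with $r$ and always exceeds $e$. A smooth operator would ordinarily give only $r=2$, but exactness removes its quadratic term.

**Corollary 1.** *Let $\mathcal L$ be exact and $C^3$ near $0$, with $\mathcal L0=0$ and $J=D\mathcal L(0)$. If the spectrum of $J$ lies in the open left half-plane, then $D^2\mathcal L(0)=0$. If it lies in $(-\infty,0)$ and $L<3\sqrt3$, then $\mathcal L$ is linear. The constant $3\sqrt3$ is sharp, even for real-analytic operators.*

The proofs are in Appendix C, and the extremal operators are in Section 3.1. The idea is that the non-linear term along a solution is an entire function of time, of exponential type at most $L$. Its $n$-th derivative at time $n\tau$ is controlled by the $n$-th iterate of the single map $\mathcal L\circ\Phi_\tau$. For a suitable $\tau$, these iterates decay faster than a non-zero entire function of that type permits.

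Because Theorem 2 holds in infinite dimensions, it gives an error bound that is uniform over discretizations.

**Corollary 2.** *Fix $r>1$, $0<L<r^{r/(r-1)}$ and $\alpha,M,\eta>0$. There is $\varepsilon>0$, depending only on these numbers, with the following property. Let $\mathcal L$ be $L$-Lipschitz on any real Hilbert space, and let $J\le-\alpha I$ be bounded and self-adjoint. Suppose that $\|\mathcal Lx-Jx\|\le M\|x\|^r$ on the unit ball, and that $\|\mathcal Lx-Jx\|\ge\eta$ somewhere on it. Then, whenever $p+q\ge2$ and $|p-q|\ge\eta(p+q)$,*
$$\sup_{x\ne0,\ 0\le t\le1/(2L)}\frac{\|R^t_{pq}x-\Phi_tx\|}{\|x\|}\ge\varepsilon .$$

### 2.3 A NON-LINEAR CAYLEY–HAMILTON THEOREM

Let $\mathcal B=\mathbb R^d$ and $\mathcal L0=0$. Suppose that $J=D\mathcal L(0)$ has eigenvalues $\lambda_1,\dots,\lambda_d$, listed with multiplicity, with real parts at most $-\alpha<0$. Set $k=\lfloor L/\alpha\rfloor+1$. For a multi-index $m$, write $\langle m,\lambda\rangle=\sum m_i\lambda_i$ and $\lambda^m=\prod\lambda_i^{m_i}$. Define
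$$\mathcal R=\{m\in\mathbb N_0^d:\ 1\le|m|<k,\ \ \langle m,\lambda\rangle=\lambda^m\},\qquad P(z)=\prod_{m\in\mathcal R}(z-\lambda^m).$$
The $d$ unit multi-indices always belong to $\mathcal R$. Thus $P$ is a multiple of the characteristic polynomial of $J$. Its coefficients are real, since conjugation permutes its roots.

**Theorem 3.** *In this setting, let $\mathcal L$ be exact and $C^k$ near $0$.*

(i) *$P(\mathcal L)=0$ on $\mathbb R^d$, and every solution tends to $0$.*

(ii) *There are $d'\le|\mathcal R|$, a matrix $K\in\mathbb R^{d'\times d'}$, and a Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^{d'}$ whose first $d$ components are the coordinates, such that*
$$\Psi\circ\mathcal L=K\Psi,\qquad\Psi\circ\Phi_t=e^{tK}\Psi. \tag{4}$$
*In particular, $\mathcal L$ is linear if $\mathcal R$ contains only the unit multi-indices.*

(iii) *Suppose that no $\lambda^m$ with $m\in\mathcal R$ and $|m|\ge2$ is an eigenvalue of $J$. Then there is a diffeomorphism $h(z)=z+O(|z|^2)$ of $\mathbb R^d$, polynomial of degree at most $L/\alpha$, with*
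$$\mathcal L=h\circ J\circ h^{-1},\qquad h(Jz)=Dh(z)\,Jz. \tag{5}$$

*Conversely, a Lipschitz operator with a representation (4) or (5) is exact.*

The proof is in Appendix D. If $J$ is diagonal, the second equation in (5) says that each monomial $z^m$ in $h$ satisfies $\langle m,\lambda\rangle=\lambda^m$. For $|m|\ge2$ this is a non-trivial algebraic condition on the eigenvalues. Hence almost every stable matrix is the linearization of only one smooth exact operator, namely itself.

## 3 EXAMPLES

### 3.1 EXTREMAL OPERATORS

Fix $r>1$ and let $a=r^{1/(r-1)}$, so that $a^r=ra$. Define
$$h(z)=z+z|z|^{r-1},\qquad f_r(h(z))=h(-az).$$
The identity $a^r=ra$ gives $h(-az)=-az\,h'(z)$. The flow of $f_r$ is therefore $h(z)\mapsto h(e^{-at}z)$. It commutes with $f_r$, so $f_r$ is exact. The case $r=3$ is eq. (1).

The non-linear part $\nu(s)=f_r(s)+as$ satisfies
$$\nu(h(z))=-(r-1)a\,z|z|^{r-1},\qquad\nu'(h(z))=-(r-1)a\,\frac{r|z|^{r-1}}{1+r|z|^{r-1}}.$$
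In a non-zero Banach space, choose a vector $v$ and a functional $\ell$ with $\|v\|=\|\ell\|=\ell(v)=1$, and put
$$\mathcal Lx=-ax+\nu(\ell x)\,v .$$
This operator is the direct sum of $f_r$ on $\mathbb Rv$ and $-aI$ on $\ker\ell$, so it is exact. It is non-linear, equals $-ax+O(\|x\|^r)$, and is Lipschitz with constant $a+(r-1)a=r^{r/(r-1)}$. For $r=3$ it is real-analytic. This proves the sharpness statements in Theorem 2 and Corollary 1.

In one dimension, Theorem 3 gives a complete list. The equation $(-a)^m=-ma$ with $a>0$ and $m\ge2$ requires $m$ to be odd and $a=m^{1/(m-1)}$. At most one $m$ qualifies, so $h(z)=z+\kappa z^m$ with $\kappa\ge0$. Up to rescaling the state, the smooth non-linear exact functions with $f(0)=0$ and $f'(0)<0$ are therefore $f_3,f_5,f_7,\dots$

### 3.2 KURAMOTO–SIVASHINSKY EQUATION

The equation $u_t=-uu_x-u_{xx}-u_{xxxx}$ is posed in [NLOA] with period one. On mean-zero functions, its linear part has eigenvalues $(2\pi n)^2-(2\pi n)^4<0$. The Fourier–Galerkin truncation to $1\le|n|\le N$ has a non-zero quadratic term for every $N\ge2$. By Corollary 1, no Lipschitz operator that agrees with this truncation near $0$ is exact, however large its Lipschitz constant. For such an operator, all off-diagonal approximants with $p+q\ge2$ have order one.

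### 3.3 RELU NETWORKS

A finite ReLU network is continuous and piecewise affine: finitely many full-dimensional polyhedra cover $\mathbb R^d$, and the network is affine on each. Call a full-dimensional cone $C=\{x:\ell_1x\ge0,\dots,\ell_sx\ge0\}$ *adapted* to a matrix $J$ if every $\ell_i$ is a real left eigenvector of $J$. We allow $s=0$.

**Theorem 4.** *Let $\mathcal L:\mathbb R^d\to\mathbb R^d$ be continuous and piecewise affine. If $\mathcal L$ is exact, every solution follows a single one of its affine vector fields for all time.*

*If the matrices of all the pieces are invertible, then $\mathcal L$ is exact if and only if $\mathbb R^d$ is covered by finitely many cones $C_i$, adapted to invertible matrices $J_i$, such that*
$$\mathcal Lx=J_ix\quad\text{for }x\in C_i\cup J_iC_i .$$
*In particular, such an exact network is positively homogeneous.*

The proof is in Appendix E.

## 4 ABLATION OF THE HYPOTHESES

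(*i*) **The diagonal must be excluded in Theorem 1.** The network $\mathcal L(z,w)=(-z,\,-3w+|z|)$ has
$$E_t(z,w)=\Big(e^{-t}z,\ e^{-3t}w+\tfrac{e^{t}-e^{-3t}}4|z|\Big),\qquad\Phi_t(z,w)=\Big(e^{-t}z,\ e^{-3t}w+\tfrac{e^{-t}-e^{-3t}}2|z|\Big).$$
It is not exact, but substitution gives $E_{-t/2}\circ\Phi_t=E_{t/2}$. Since $A^t_{pp}\to E_{t/2}$ and $B^t_{pp}\to E_{-t/2}$ pointwise, eq. (2) shows that $R^t_{pp}\to\Phi_t$.

(*ii*) **Some regularity at the origin is needed.** Let $\kappa$ be a smooth, positive, even, non-constant function on the unit circle. Then $\mathcal Lx=-\kappa(x/|x|)x$ is exact on $\mathbb R^2$, since it is linear on each line through $0$. It is exponentially stable, and scaling $\kappa$ makes its Lipschitz constant arbitrarily small.

(*iii*) **The condition in Theorem 3(iii) is needed.** Let $\mu=-3\sqrt3$ and $\mathcal L(x,y)=(f_3(x),\,\mu y+z^3)$, where $x=z+z^3$. This Lipschitz operator satisfies (4) with $\Psi=(x,y,z^3)$. Its linearization is diagonal, yet its solutions contain the term $te^{\mu t}$. This is impossible under (5).

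(*iv*) **The position of $t$ matters.** The composition $\mathcal L\circ\mathcal L$ uses a velocity as a state, so exactness depends on the unit of time. This is why an absolute threshold can occur. One could instead use the series $\sum_j(t\mathcal L)^j/j!$, which agrees with $E_t$ at $t=1$. If $\mathcal Lx=Jx+o(\|x\|)$ with $J$ stable, this series is $x+t\mathcal Lx+\frac12t^2J\mathcal Lx+o(t^2)$. Agreement with the flow then forces $u''=Ju'$, by the argument of Lemma 1. Thus $u'-Ju$ is constant, and it vanishes on the basin of $0$. The last step of Appendix C.3 gives $\mathcal L=J$, so this reading admits no non-linear examples of this kind.

## 5 FUTURE DIRECTIONS AND CONCLUSION

For smooth operators with negative spectrum at an equilibrium at the origin, the compositional exponential can reproduce a non-linear flow only when the Lipschitz constant is at least $3\sqrt3$. In finite dimensions, the smooth stable operators for which it succeeds are precisely the restrictions of matrices to graphs that are invariant under both the matrix and its flow.

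Several questions remain open. We do not know the sharp threshold for $c<1$, or whether Fréchet differentiability at $0$ alone gives the threshold $e$. The constant in Corollary 2 is not explicit. Finally, Section 4(*i*) shows that the diagonal approximants converge to the flow on a strictly larger class of operators, which we have not classified.

## REFERENCES

[NLOA] Anonymous. Non-linear operator approximations for initial value problems. Manuscript under double-blind review.

R. Arnau, J. C. Cortés López, Á. González Cortés, and E. A. Sánchez Pérez. Diagonalization of nonlinear functions in finite-dimensional spaces and the case of $\mathbb R^2$. arXiv:2606.16437, 2026.

M.-A. Belabbas and X. Chen. A sufficient condition for the super-linearization of polynomial systems. arXiv:2301.04048, 2023.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

S. L. Brunton, B. W. Brunton, J. L. Proctor, and J. N. Kutz. Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control. *PLoS ONE*, 11(2):e0150171, 2016.

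R. C. Buck. Interpolation series. *Trans. Amer. Math. Soc.*, 64:283–298, 1948.

S. S. Cheng, S. Talwong, and V. Laohakosol. Exact solutions of iterative functional differential equations. *Computing*, 76:67–76, 2006.

E. Eder. The functional differential equation $x'(t)=x(x(t))$. *J. Differential Equations*, 54:390–400, 1984.

J.-P. Furter and S. Maubach. Locally finite polynomial endomorphisms. *J. Pure Appl. Algebra*, 211:445–458, 2007.

A. O. Gelfond. Interpolation et unicité des fonctions entières. *Mat. Sbornik (N.S.)*, 4:115–147, 1938.

E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 2nd edition, 1993.

M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D*, 425:132959, 2021.

S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.*, 79:809–824, 1957.

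## A RELATED WORK

**Series of Iterates** Apart from [NLOA], the closest work we know is Arnau et al. (2026). They consider the exponential series of a Lipschitz map, bound its Lipschitz constant, compute it through a non-linear diagonalization, and relate it to differential equations. In one dimension, eq. (3) is an iterative functional differential equation, of the general kind studied by Eder (1984) and Cheng et al. (2006). Polynomial maps satisfying an identity $P(\mathcal L)=0$ are the locally finite endomorphisms of Furter & Maubach (2007). We know of no earlier threshold or classification theorem for exact Lipschitz operators.

**Linearization** Sternberg (1957) and Kvalheim & Revzen (2021) construct linearizing maps near a stable equilibrium, or on its basin, under non-resonance conditions. The use of Taylor terms and decay rates in Appendix D comes from that theory. Those maps need not give a finite-dimensional linear system that contains the original state. Such systems are studied by Brunton et al. (2016) and by Belabbas & Chen (2023), who give a sufficient condition for polynomial vector fields. Theorem 3(ii) obtains one from exactness, without assuming polynomiality, non-resonance or global stability.

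**Classical Tools** Eq. (9) is the Hermite–Obreschkoff remainder formula (Hairer et al., 1993, §II.13). The Borel transform and Lemma 2(i) are classical (Boas, 1954). The function $\zeta e^{\tau\zeta}$ in Lemma 2(ii) comes from Abel interpolation (Gelfond, 1938; Buck, 1948). Our version uses derivative values on intervals, which lets it apply beyond the disc on which that function is univalent.

## B PROOF OF THEOREM 1

For $p+q\ge2$ and $\beta=q/(p+q)$, the Padé coefficients satisfy
$$a_0=b_0=1,\qquad a_1=1-\beta,\qquad b_1=-\beta,\qquad a_2-b_2=\tfrac12-\beta,\qquad|a_j|,|b_j|\le\tfrac1{j!}. \tag{6}$$
These relations are preserved under coefficientwise limits. The norms $\|\mathcal L^jx\|$ grow at most geometrically in $j$, uniformly on bounded sets, so all the series below converge.

**Lemma 1.** *Let $(a_j)$ and $(b_j)$ be any sequences satisfying (6) with $\beta\ne\frac12$. Suppose that, for every $x$,*
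$$\sum_j b_jt^j\mathcal L^j\Phi_tx-\sum_j a_jt^j\mathcal L^jx=o(t^2)\quad\text{as }t\downarrow0. \tag{7}$$
*Then (b) holds.*

*Proof.* Let $u$ be a solution and put $v=u'=\mathcal Lu$. Then $v$ is locally Lipschitz. Taking $x=u(s)$ in (7) gives
$$u(s+t)-u(s)-t\big[\beta v(s+t)+(1-\beta)v(s)\big]-(\tfrac12-\beta)t^2\,\mathcal Lv(s)=o(t^2).$$
Apply a bounded linear functional $\ell$. At every point $s$ where $\ell v$ is differentiable, dividing by $t^2$ and letting $t\downarrow0$ yields
$$(\tfrac12-\beta)\big[(\ell v)'(s)-\ell\mathcal Lv(s)\big]=0 .$$
This holds almost everywhere. Integrating and varying $\ell$, we obtain $v(t)=v(0)+\int_0^t\mathcal Lv(s)\,ds$. So $v$ is a solution. □

By (2), condition (c) gives (7). Condition (d) gives (7) for the limiting coefficients $(1-\beta)^j/j!$ and $(-\beta)^j/j!$, by (2) and dominated convergence. Thus each of (c) and (d) implies (b).

If (a) holds, termwise differentiation gives $\mathcal L\Phi_tx=\partial_tE_tx=E_t\mathcal Lx=\Phi_t\mathcal Lx$, which is (b).

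Now assume (b), and let $u(t)=\Phi_tx$. Every derivative of $u$ is a solution. Any twice differentiable solution $v$ satisfies $\|v''\|\le L\|v'\|$. Hence
$$u^{(j)}(t)=\mathcal L^j\Phi_tx,\qquad\|u^{(j+1)}(t)\|\le L^je^{L|t|}\|\mathcal Lx\|. \tag{8}$$
Taylor's theorem gives (a). Repeated integration by parts gives
$$\sum_jb_jt^ju^{(j)}(t)-\sum_ja_jt^ju^{(j)}(0)=\frac{(-1)^qt^{n+1}}{n!}\int_0^1s^q(1-s)^p\,u^{(n+1)}(st)\,ds. \tag{9}$$
By (8), the left side is $B^t_{pq}\Phi_tx-A^t_{pq}x$. The weight in the integral has mass $p!\,q!/(n+1)!$, so (2) and (8) give (e). Finally, (e) implies both (c) and (d). □

## C PROOFS OF THEOREM 2 AND ITS COROLLARIES

### C.1 ENTIRE FUNCTIONS

The *type* of an entire function $g$ is $\sigma=\limsup_n|g^{(n)}(0)|^{1/n}$. If it is finite, then for every $\sigma'>\sigma$ the Taylor series gives
$$|g^{(n)}(t)|\le C\sigma'^{\,n}e^{\sigma'|t|}. \tag{10}$$
In particular, the type is invariant under translation. The Borel transform
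$$F(\zeta)=\sum_{n\ge0}g^{(n)}(0)\,\zeta^{-n-1}$$
is holomorphic for $|\zeta|>\sigma$ and vanishes at infinity. For real $\zeta>\sigma$, it equals $\int_0^\infty e^{-\zeta t}g(t)\,dt$.

**Lemma 2.** *Let $g$ be entire of finite type $\sigma$.*

(i) *If $g(t)=O(e^{-\gamma t})$ as $t\to+\infty$ for some $\gamma>\sigma$, then $g\equiv0$.*

(ii) *If $\sigma>0$, then for every $\tau>0$,*
$$\limsup_{n\to\infty}\ \max_{0\le s\le\tau}|g^{(n)}(n\tau+s)|^{1/n}\ \ge\ \sigma e^{-\sigma\tau}.$$

*Proof.* (i) The Laplace integral is holomorphic on $\operatorname{Re}\zeta>-\gamma$. This half-plane contains the disc $|\zeta|\le\sigma$ and meets its exterior in a connected set. So $F$ extends to an entire function that vanishes at infinity. Hence $F=0$ and $g=0$.

(ii) Put
$$\psi(\zeta)=\zeta e^{\tau\zeta},\qquad g_n(s)=g^{(n)}(n\tau+s),\qquad F_n(\zeta)=\int_0^\infty e^{-\zeta s}g_n(s)\,ds\quad(\zeta>\sigma).$$
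Split the integral at $\tau$ and integrate its tail by parts. Since $g_n'(\tau+s)=g_{n+1}(s)$, we get
$$F_n(\zeta)=\int_0^\tau e^{-\zeta s}g_n(s)\,ds+\frac{g_n(\tau)+F_{n+1}(\zeta)}{\psi(\zeta)}.$$
For $\sigma<\sigma'<\zeta$, eq. (10) gives $|F_n(\zeta)|\le C\psi(\sigma')^n/(\zeta-\sigma')$. Thus $\psi(\zeta)^{-n}F_n(\zeta)\to0$, and iteration yields, for real $\zeta>\sigma$,
$$F(\zeta)=\sum_{n\ge0}\psi(\zeta)^{-n}\Big[\int_0^\tau e^{-\zeta s}g_n(s)\,ds+\frac{g_n(\tau)}{\psi(\zeta)}\Big]. \tag{11}$$

Let $\omega$ be the upper limit in the statement. The series (11) converges locally uniformly on the open set $\{\zeta\in\mathbb C:|\psi(\zeta)|>\omega\}$. The minimum of $|\psi|$ on the circle $|\zeta|=\sigma$ is $\sigma e^{-\sigma\tau}$.

If $\omega<\sigma e^{-\sigma\tau}$, the series is therefore holomorphic on some annulus $\sigma-\delta<|\zeta|<\sigma+\delta$. By the identity theorem, it agrees with $F$ on the outer part of this annulus. So $F$ extends holomorphically to $|\zeta|>\sigma-\delta$. Cauchy's estimates then show that $g$ has type at most $\sigma-\delta$, a contradiction. □

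### C.2 THE BASIN OF THE ORIGIN

We use the principle of linearized stability in the following form. Suppose that $G0=0$ and that $G$ has a Fréchet derivative at $0$ with spectral radius less than $\rho<1$. Then
$$\|G^nx\|\le C\rho^n\|x\|\quad\text{for all }n\text{ and all sufficiently small }x. \tag{12}$$
This follows by choosing an equivalent norm in which $\|DG(0)\|<\rho$.

Suppose that $\mathcal Lx=Jx+o(\|x\|)$, with the spectrum of $J$ in $\operatorname{Re}\lambda\le-\alpha<0$. Variation of constants and the bound $\|\Phi_sx\|\le e^{L|s|}\|x\|$ show that $\Phi_t$ has the Fréchet derivative $e^{tJ}$ at $0$. By (12) applied to $\Phi_1$, the basin
$$\Omega=\{x:\Phi_tx\to0\text{ as }t\to+\infty\}$$
is an open neighbourhood of $0$. Moreover, $\|\Phi_tx\|=O(e^{-\alpha't})$ for all $x\in\Omega$ and $\alpha'<\alpha$. The basin is invariant under $\Phi_t$ for all real $t$. If $\mathcal L$ is exact, then also $\mathcal L\Omega\subset\Omega$, because $\Phi_t\mathcal Lx=\mathcal L\Phi_tx$.

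### C.3 PROOF OF THEOREM 2

The spectrum of $J$ is a compact subset of the open left half-plane, so Appendix C.2 applies. Write $\mathcal N=\mathcal L-J$. Fix $x\in\Omega$ and a bounded linear functional $\ell$. With $u(t)=\Phi_tx$, set
$$g(t)=\ell\big(u'(t)-Ju(t)\big)=\ell\,\mathcal N(\Phi_tx).$$
By exactness, $g$ extends to an entire function. Since $\|\mathcal L^nx\|\le L^n\|x\|$, its type $\sigma$ is at most $L$. By (8),
$$g^{(n)}(t)=\ell\big(u^{(n+1)}(t)-Ju^{(n)}(t)\big)=\ell\,\mathcal N(\mathcal L^n\Phi_tx). \tag{13}$$

Suppose that $g\not\equiv0$. As $g$ decays exponentially, Lemma 2(i) gives $\sigma>0$. Choose
$$\tau=r/\sigma,\qquad G=\mathcal L\circ\Phi_\tau .$$
The derivative $DG(0)=Je^{\tau J}$ has spectral radius at most
$$\max_{s\ge0}se^{-c\tau s}=\frac1{ec\tau}=\frac{\sigma}{ecr}=:\rho_0 .$$
The hypothesis $\sigma\le L<(cr)^{r/(r-1)}$ has two consequences:
$$\rho_0<\frac{(cr)^{1/(r-1)}}e\le\frac{r^{1/(r-1)}}{e}<1,\qquad\rho_0^{\,r}=\frac{\sigma^{r-1}}{(cr)^r}\,\sigma e^{-r}<\sigma e^{-\sigma\tau}.$$
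We can thus fix $\rho\in(\rho_0,1)$ with $\rho^r<\sigma e^{-\sigma\tau}$.

Moving $x$ forward along its solution translates $g$ and leaves $\sigma$ unchanged. We may therefore assume that $x$ is small enough for (12). Since $\mathcal L$ commutes with its flow,
$$\mathcal L^n\Phi_{n\tau+s}\,x=\Phi_sG^nx .$$
Combining this with (12), (13) and $\mathcal N(y)=O(\|y\|^r)$ gives
$$\max_{0\le s\le\tau}|g^{(n)}(n\tau+s)|=O(\rho^{rn}).$$
This contradicts Lemma 2(ii). Hence $g\equiv0$. As $x$ and $\ell$ were arbitrary, $\mathcal L=J$ on $\Omega$.

It follows that $\Phi_t=e^{tJ}$ on $\Omega$ for every real $t$. For any $y\in\mathcal B$, the point $e^{tJ}y$ lies in $\Omega$ when $t$ is large. Then $y=\Phi_{-t}(e^{tJ}y)\in\Omega$. So $\Omega=\mathcal B$ and $\mathcal L=J$. Sharpness was proved in Section 3.1. □

### C.4 PROOF OF COROLLARY 1

Write $\mathcal Lx=Jx+Q(x,x)+O(\|x\|^3)$, with $Q$ bounded, symmetric and bilinear. Eq. (3) holds near $0$, and its quadratic terms give
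$$JQ(x,x)+2Q(x,Jx)=JQ(x,x)+Q(Jx,Jx).$$
Equivalently,
$$Q\big((I-J)x,(I-J)x\big)=Q(x,x).$$
The operator $T=(I-J)^{-1}$ has spectral radius less than one. Hence $Q(x,x)=Q(T^nx,T^nx)\to0$, and $Q=0$. For negative real spectrum, Theorem 2 now applies with $r=3$ and $c=1$. □

### C.5 PROOF OF COROLLARY 2

Suppose not. Then there are admissible data $(\mathcal H_i,\mathcal L_i,J_i,p_i,q_i)$ for which the supremum tends to zero. Fix a free ultrafilter. Let $\mathcal H$ be the Hilbert space ultraproduct: bounded sequences $(x_i)$ with the norm $\lim\|x_i\|$, modulo sequences of norm zero.

Since $\mathcal L_i0=0$ and $\|J_i\|\le L$, the operators act componentwise on $\mathcal H$. The resulting $\mathcal L$ is $L$-Lipschitz, and $J$ is self-adjoint with spectrum in $[-L,-\alpha]$. The hypotheses give $\mathcal Lx=Jx+O(\|x\|^r)$ and $\mathcal L\ne J$.

The flow of $\mathcal L$ is the componentwise flow, because the estimate
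$$\|\Phi^{(i)}_sy-y-s\mathcal L_iy\|\le(e^{L|s|}-1-L|s|)\,\|y\|$$
is uniform in $i$.

The ultrafilter limits of the Padé coefficients satisfy (6) with $|\beta-\frac12|\ge\eta/2$. The series in (7) converge uniformly in $i$. By (2), the left side of (7) for the limiting data vanishes whenever $0\le t\le1/(2L)$. Lemma 1 and Theorem 1 show that $\mathcal L$ is exact. Theorem 2 then gives $\mathcal L=J$, a contradiction. □

## D PROOF OF THEOREM 3

Let $\Omega$ be the basin of $0$. Let $V$ be the real vector space of functions on $\Omega$ spanned by the components of $I,\mathcal L,\mathcal L^2,\dots$, and define $U\varphi=\varphi\circ\mathcal L$ on $V$. Each $\varphi\in V$ is Lipschitz, is $C^k$ near $0$, and vanishes at $0$. By exactness and (8), the function $t\mapsto\varphi(\Phi_tx)$ is entire of type at most $L$, and
$$\frac d{dt}\varphi(\Phi_tx)=(U\varphi)(\Phi_tx). \tag{14}$$

**Step 1: $V$ is finite-dimensional.** The subspaces $V_i=\{\varphi\in V:\varphi(x)=O(|x|^i)\text{ as }x\to0\}$ are $U$-invariant, and $V_1=V$. Choose $\alpha'<\alpha$ with $k\alpha'>L$. If $\varphi\in V_k$ and $x\in\Omega$, then $\varphi(\Phi_tx)=O(e^{-k\alpha't})$. Lemma 2(i) gives $\varphi(x)=0$. Thus $V_k=0$.

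For $1\le i<k$, taking the Taylor term of degree $i$ embeds $V_i/V_{i+1}$ in the homogeneous polynomials of degree $i$. Call its complexified image $W_i$. Each $W_i$ is finite-dimensional, and hence so is $V$.

**Step 2: the spectrum of $U$.** By definition, $U$ acts on $W_i$ as $\pi(x)\mapsto\pi(Jx)$. By (14), it also acts as $\pi(x)\mapsto D\pi(x)Jx$.

Choose complex coordinates in which $J$ is upper triangular, and order the monomials lexicographically. Up to lower monomials, the first action sends $x^m$ to $\lambda^mx^m$, and the second sends it to $\langle m,\lambda\rangle x^m$. The two actions agree on $W_i$. The leading exponent of every non-zero element of $W_i$ therefore belongs to $\mathcal R$.

A basis of $W_i$ with distinct leading monomials makes $U$ triangular, with the corresponding numbers $\lambda^m$ on the diagonal. Consequently $\dim V\le|\mathcal R|$, and the characteristic polynomial of $U$ divides $P$. The linear Cayley–Hamilton theorem gives $P(U)=0$. Applying this to the coordinate functions yields $P(\mathcal L)=0$ on $\Omega$.

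**Step 3: the basin is the whole space.** Let $x\in\overline\Omega$. Its solution $u$ stays in $\overline\Omega$, where $P(\mathcal L)=0$ by continuity. By (8), $P(d/dt)u=0$. Every root of $P$ has the form $\langle m,\lambda\rangle$ and so has negative real part. Hence $u(t)\to0$. Thus $\Omega$ is closed as well as open, and $\Omega=\mathbb R^d$. This proves (i).

For (ii), let the components of $\Psi$ be a basis of $V$ that begins with the coordinates, and define $K$ by $U\Psi=K\Psi$. Then (14) gives (4). If $|\mathcal R|=d$, then $\Psi=I$ and $\mathcal L=K$.

**Step 4: the polynomial conjugacy.** The eigenvalues of $U$ on $V/V_2$ are those of $J$. Its eigenvalues on $V_2$ are among the $\lambda^m$ with $m\in\mathcal R$ and $|m|\ge2$. Under the hypothesis of (iii) these two sets are disjoint, so $V_2$ has a $U$-invariant complement.

Let $\xi=(\xi_1,\dots,\xi_d)$ be the basis of this complement with $\xi(x)=x+O(|x|^2)$. The components of $U\xi-J\xi$ lie both in the complement and in $V_2$, so they vanish. Hence
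$$\xi\circ\mathcal L=J\xi,\qquad\xi\circ\Phi_t=e^{tJ}\xi .$$
The map $\xi$ is a local $C^k$ diffeomorphism at $0$, and both flows attract every point to $0$. The second identity therefore shows that $\xi$ is a bijection of $\mathbb R^d$.

Put $h=\xi^{-1}$ and $H=\Psi\circ h$. Then
$$H(z)=e^{-tK}H(e^{tJ}z),$$
so $H$ is $C^k$ everywhere. The vectors $\Psi(x)$ span $\mathbb R^{d'}$ and satisfy $K^n\Psi(x)=\Psi(\mathcal L^nx)=O(L^n)$. Thus $K$ has spectral radius at most $L<k\alpha$, and
$$\|D^kH(z)\|\le\|e^{-tK}\|\,\|e^{tJ}\|^k\,\|D^kH(e^{tJ}z)\|\longrightarrow0\quad\text{as }t\to+\infty .$$
So $H$, and with it $h$, is a polynomial of degree less than $k$. Since $h$ has a Lipschitz inverse, it is a diffeomorphism. Finally, $\mathcal Lh(z)=h(Jz)$, and differentiating $\Phi_th(z)=h(e^{tJ}z)$ at $t=0$ gives $\mathcal Lh(z)=Dh(z)Jz$. This proves (iii).

**Converse.** Under (4), $\Psi\mathcal L\Phi_t=Ke^{tK}\Psi=\Psi\Phi_t\mathcal L$, and $\Psi$ is injective. Under (5), the flow is $h\circ e^{tJ}\circ h^{-1}$, which commutes with $\mathcal L$. In both cases Theorem 1 gives exactness. □

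## E PROOF OF THEOREM 4

Let $\mathcal L$ be exact, and let $x\mapsto Jx+b$ be one of its affine pieces. Let $O$ be the interior of $\{x:\mathcal Lx=Jx+b\}$. Its closure $S$ is the union of the polyhedra that carry this affine map.

A solution starting in $O$ agrees for small times with the solution of $u'=Ju+b$. Both are analytic in time, so they agree for all time. It follows that $\mathcal Lx=Jx+b$ on the open set $\Phi_tO$, and hence $\Phi_tO=O$. By continuity, $S$ is invariant, and on $S$ the flow $\Phi_t$ is the affine flow. The sets $S$ cover $\mathbb R^d$, which proves the first assertion.

Now let $J$ be invertible, and put $x_*=-J^{-1}b$. The boundary $\partial S$ is a finite union of polyhedra of dimension at most $d-1$, and it is invariant under the affine flow. Let
$$\Pi=\{x:\ell(x-x_*)=\gamma\}$$
be a hyperplane spanned by one of dimension $d-1$. Near a generic point of that polyhedron, $\partial S$ coincides with $\Pi$. The vector field $J(x-x_*)$ is therefore tangent to $\Pi$ on a relatively open set, and hence on all of $\Pi$. This means that, for some real $\mu$,
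$$\ell Jy=\mu(\ell y-\gamma)\quad\text{for all }y .$$
Thus $\ell J=\mu\ell$. Invertibility gives $\mu\ne0$, and so $\gamma=0$.

These hyperplanes divide $\mathbb R^d$ into closed chambers $x_*+C$, with each $C$ adapted to $J$. The rest of $\partial S$ has dimension at most $d-2$ and cannot disconnect the interior of a chamber. Since $S$ is the closure of its interior, it is a union of chambers.

Fix a chamber $x_*+C\subset S$. For $y\in C$ we have $\Phi_t(x_*+y)=x_*+e^{tJ}y$, so (8) gives
$$\mathcal L^j(x_*+y)=J^jy\qquad(j\ge1).$$
Hence $\mathcal L=J$ on $JC$ and on $J^2C$. Each functional defining $C$ satisfies $\ell J^2=\mu^2\ell$ with $\mu^2>0$, so $J^2C=C$.

A full-dimensional convex cone meets each of its translates. At a point of $C\cap(x_*+C)$ we have $Jx=\mathcal Lx=Jx+b$. Therefore $b=0$ and $x_*=0$. The cones obtained from all the pieces form the required cover.

Conversely, let $C$ be adapted to an invertible $J$, with $\mathcal L=J$ on $C\cup JC$. Then $e^{tJ}C=C$, so $\Phi_t=e^{tJ}$ on $C$. Also $J^2C=C$, so $\mathcal L^j=J^j$ on $C$ for every $j$. Thus $E_t=\Phi_t$ on each cone of the cover. □
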